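# Choosing the number of strips in strategic fleet planning: hardness with a single vehicle type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franceschetti et al. (2017) plan a delivery fleet by cutting a rectangular city into strips of equal width, and they select the number of strips by enumeration. We study how far this step can be improved when there is one vehicle type and no access restriction. With data encoded in binary, the problem is NP-complete. Our main result fixes an arbitrary rectangular area and an arbitrary vehicle of capacity at least four, so that the only input is the number $e$ of customers. For every $\varepsilon>0$, no algorithm running in time polynomial in $\log e$ approximates the optimal cost within an additive error of $e^{1/6-\varepsilon}$, unless NP = ZPP. In the same setting, a closed formula has error $O(e^{1/4})$ for every $e$, and error between $e^{1/6-\varepsilon}$ and $e^{1/6+\varepsilon}$ for almost every $e$. An exact optimum can be found in $O(e^{1/4})$ arithmetic operations.

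*Keywords:* Fleet management; Area partitioning; Computational complexity; Hardness of approximation

## 1. Introduction

Fleet decisions are usually taken before individual delivery addresses are known. Continuous approximation models (Daganzo, 1987) therefore describe a city by a few aggregate parameters. One may then hope to obtain the optimal fleet from a formula, or from a short search around one. The difficulty is that vehicles and service zones come in whole numbers.

Franceschetti et al. (2017) keep these integrality requirements. They divide a rectangular area into $s$ strips, and each strip into sectors served by one vehicle each. Their structural results concern a given value of $s$. Having observed that the cost need not be monotone in $s$, they compare all values up to a bound. The bound they state (Lemma C.2) is at least $e/Q$ for $e$ customers and unrestricted vehicles of capacity $Q$. To our knowledge, the complexity of choosing $s$ has not been determined.

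The closest related work is in number theory. Manders and Adleman (1978) prove that deciding whether a quadratic congruence has a small solution is NP-complete, and our reductions start from their theorem. Deciding whether an integer has a divisor in a prescribed interval is also hard, at least under randomized reductions; Arora and Barak (2009) credit this observation to Alon and Kilian. On the other hand, Martin (1999) gives polynomial algorithms for integer rectangles with record ratios of area to perimeter. Chan (2006, 2014, 2025) studies how close a number must be to an *almost square*, that is, a product of two nearly equal integers. We use the same difference-of-squares substitution, which goes back to Fermat.

This paper makes three contributions, all for one vehicle type without access restrictions. First, we prove that choosing the number of strips is NP-complete. Second, we fix the area and the vehicle, with $Q\ge4$, and prove hardness under randomized reductions when $e$ is the only input and an additive error of $e^{1/6-\varepsilon}$ is allowed. Here the reduction cannot choose an interval, a modulus or a cost coefficient. Third, in this fixed setting, we show that $e^{1/6}$ is the typical error of a closed formula, and we replace the enumeration by an exact algorithm with $O(e^{1/4})$ operations. The lower bounds refer to binary encoding, in which the input has length of order $\log e$.

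Section 2 presents the model and Section 3 states the results. Section 4 gives a numerical illustration, and Section 5 concludes. The proofs are collected in Appendix C.

## 2. Model

We recall the model of Franceschetti et al. (2017) for one vehicle type with no limit on route duration. Lower bounds for this case also apply to their general problem.

### 2.1. Problem setting

The service area has width $W$ and length $L$. The depot lies at distance $\varphi$ below the midpoint of its bottom edge. There are $e$ customers with unit demand and density $\delta=e/(WL)$. A vehicle has capacity $Q$, fixed cost $f$ and cost $o$ per unit distance. Driver wages only change $o$ and add a constant, so we omit them. All data are rational, with $W,L,o>0$ and $f,\varphi\ge0$, and $e$ and $Q$ are positive integers.

### 2.2. Partitioning policy and routing strategy

The area is cut into $s$ vertical strips of width $W/s$, and each strip is cut horizontally into sectors. A sector of length $y$ is feasible if $\delta Wy/s\le Q$. If it lies in strip $i$ and its top edge is at height $l$, its cost under the dual strip routing strategy is

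$$f+o\left[2\left(\varphi+\frac{|s+1-2i|\,W}{2s}+l\right)+\frac{y\delta W^2}{6s^2}\right].\tag{1}$$

Let $C(s)$ be the least total cost with $s$ strips, and let $C^*=\min_{s\ge1}C(s)$.

## 3. Analytical results

Throughout the paper we write

$$N=\frac eQ,\qquad \sigma=\sqrt{\frac{eW}{6L}},\qquad A=f+2o\varphi+\frac{oW}2,\qquad \widehat C=(A+oL)N+2oL\sigma .$$

We call $\widehat C$ the *continuous estimate*. The notation is summarized in Appendix A.

### 3.1. Given number of strips

**Lemma 3.1.** *Let $m=\lceil N/s\rceil$ and $r=sm-N$. Let $\chi=1$ if $s$ is odd and $\chi=0$ otherwise. Then*

$$C(s)-\widehat C=Ar+oL\frac{(s-\sigma)^2}{s}+oL\frac{r(s-r)}N-\chi\frac{oWm}{2s}.\tag{2}$$

*The value $C(s)$ is rational and can be computed in polynomial time.*

The fleet has $sm$ vehicles, and $r$ is its unused capacity in truckloads. The first term of (2) favors values of $s$ that nearly divide $N$, while the second favors values close to $\sigma$. Our lower bounds come from the conflict between these two terms.

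### 3.2. Variable area, variable vehicle

**Proposition 3.1.** *Suppose that all data and a rational budget are given in binary. Deciding whether $C^*$ is at most the budget is NP-complete, even for one vehicle type without access restrictions.*

### 3.3. Fixed area, fixed vehicle

In a *fixed setting*, the values $W,L,\varphi,f,o$ and $Q\ge4$ are constants, and the input is $e$ in binary. Implied constants may depend on the setting. The bound on $Q$ excludes a degeneracy of (1): for $Q\le3$, a single strip is charged a lateral distance of $QW/6\le W/2$ per full vehicle, whereas a fine partition is charged about $W/2$.

Write $QW/(6L)=q/p$ in lowest terms, and put

$$\kappa=2pq,\qquad Z=2p\sigma=\sqrt{2\kappa N},\qquad \alpha=\frac A{2\kappa},\qquad\beta=\frac{oL}p .$$

A pair $(s,m)$ of positive integers is *feasible* if $sm\ge N$. For such a pair define

$$U=ps+qm,\qquad V=ps-qm,\qquad R=U^2-V^2-Z^2=2\kappa(sm-N),$$

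$$H=\alpha R+\beta(U-Z).$$

We have $R\ge0$, and $U\ge Z$ by the inequality of arithmetic and geometric means. Conversely, any multiples $U>0$ and $V$ of $\kappa$ with $R\ge0$ come from the feasible pair $s=(U+V)/(2p)$, $m=(U-V)/(2q)$. Let $H^*$ be the minimum of $H$ over feasible pairs.

**Lemma 3.2.** *In every fixed setting, $H^*=O(e^{1/4})$. There are constants $c_0,e_0$ such that, for $e\ge e_0$,*

$$|C^*-\widehat C-H^*|\le c_0,$$

*and every optimal $s$ satisfies $H(s,\lceil N/s\rceil)\le H^*+2c_0$.*

We can now state our main result. Recall that ZPP and BPP are the classes of problems solvable in randomized polynomial time with zero error and with bounded error, respectively.

**Proposition 3.2.** *Take any fixed setting and any $\varepsilon>0$. Suppose that an algorithm runs in time polynomial in $\log e$ and, for all large $e$, returns either*

*(a) a number within $e^{1/6-\varepsilon}$ of $C^*$, or*

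*(b) a number of strips $s$ with $C(s)\le C^*+e^{1/6-\varepsilon}$.*

*Then* NP = ZPP. *If the algorithm is randomized and succeeds with probability at least $2/3$, then* NP ⊆ BPP.

The proof places the solutions of a quadratic congruence on a parabola that follows the hyperbola $sm=N$ closely. The main task is to exclude unrelated cheap pairs. Our count of these pairs works up to the exponent $1/6$, and the next result shows that they typically appear at exactly this scale.

**Proposition 3.3.** *The following hold in every fixed setting.*

*(i) We have $|C^*-\widehat C|=O(e^{1/4})$. A value $s$ with $C(s)\le C^*+O(e^{1/4})$ can be found in time polynomial in $\log e$.*

*(ii) For every $\lambda\ge1$, the integers $e$ that violate*

$$\lambda^{-1}e^{1/6}\le C^*-\widehat C\le\lambda e^{1/6}$$

*have upper density $O(1/\lambda)$.*

Hence, unless NP = ZPP, no polynomial algorithm can guarantee an error that improves on the typical error of $\widehat C$ by a power of $e$.

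Part (i) adapts the elementary argument behind Theorem 1.3 of Chan (2006). Part (ii) requires products near $z$ whose two factors are within $O(z^{1/3})$ of $\sqrt z$. Chan (2014) finds such products in almost all intervals of length $z^{1/3}\log^{5+\varepsilon}z$. Lemma C.1 below reaches the exponent $1/6$ conjectured there.

**Proposition 3.4.** *In every fixed setting, Algorithm 1 of Appendix B finds an optimal number of strips with $O(1+|C^*-\widehat C|)$ arithmetic operations, including integer square roots, on numbers of $O(\log e)$ bits. This is $O(e^{1/4})$ for every $e$, and $O(\lambda e^{1/6})$ outside a set of upper density $O(1/\lambda)$.*

## 4. Numerical illustration

The conflict in (2) is already visible in small instances.

**Example 4.1.** Let $W=5$, $L=20$, $\varphi=0$, $f=50$, $o=1$, $Q=24$ and $e=2184$. Then $N=91$ and $\sigma\approx9.54$. Lemma 3.1 gives the following values.

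| $s$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| Vehicles | 91 | 96 | 99 | 100 | 99 | 96 | 91 |
| $C(s)$ | 6992.9 | 7250.8 | 7398.4 | 7454.0 | 7406.2 | 7259.4 | 6996.2 |

Every other $s$ costs more than 7000. The two best choices are the prime factors of 91. Rounding $\sigma$ gives the worst entry of the table, which uses nine additional vehicles and costs 6.6% more than the optimum.

## 5. Conclusions

The search over the number of strips in Franceschetti et al. (2017) cannot be made polynomial in the input length unless P = NP, even with one unrestricted vehicle type. In a fixed setting, it can be shortened from order $e$ to order $e^{1/4}$ operations, while an additive error of $e^{1/6-\varepsilon}$ remains hard under randomized reductions.

These results concern the cost function of the model. The hard instances have very many customers, and the relative error of $\widehat C$ tends to zero.

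The exponent in our lower bound matches the error of $\widehat C$ for almost all $e$, but we have not shown that it is optimal in the worst case. There the exponents between $1/6$ and $1/4$ remain open. A smaller exponent in the bound on $|C^*-\widehat C|$ would improve the best known bound on gaps between almost squares (see Chan, 2025).

## Appendix A. Notations

| Symbol | Definition |
|---|---|
| $e$, $N$ | demand in customers and in truckloads |
| $s$, $m$ | number of strips and of sectors per strip |
| $r$ | unused capacity $sm-N$ |
| $\sigma$, $\widehat C$ | continuous estimates of the number of strips and of the cost |
| $p,q,\kappa,\alpha,\beta$ | constants of a fixed setting |
| $U,V,Z,R$ | $ps+qm$, $\ ps-qm$, $\ \sqrt{2\kappa N}$, $\ 2\kappa r$ |
| $H$, $H^*$ | the function $\alpha R+\beta(U-Z)$ and its minimum |

## Appendix B. Exact algorithm

The finitely many cases $e<e_0$ are solved by enumeration. Let $J$ be a constant positive integer with $\alpha J^2\kappa^2>2c_0$.

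**Algorithm 1.** Optimal number of strips in a fixed setting.

- *Step 0.* Set $U=\lceil Z\rceil$ and $\overline H=\infty$.
- *Step 1.* The integers $s$ with $ps\equiv U\pmod q$ and $|2ps-U|\le\sqrt{U^2-Z^2}$ form a possibly empty progression with difference $q$. Store its first $J$ and last $J$ terms, or all terms if there are fewer. For each of them, replace $\overline H$ by $H(s,(U-ps)/q)$ if this is smaller.
- *Step 2.* Increase $U$ by one. If $\beta(U-Z)\le\overline H+2c_0$, return to Step 1.
- *Step 3.* Return a stored $s$ with the least $C(s)$.

## Appendix C. Proofs

### C.1. Proof of Lemma 3.1

A sector has length at most $Ls/N$. A strip therefore has at least $m$ sectors, and for $0\le j<m$ the $(j+1)$th sector from the top has its top edge at height at least $L-jLs/N$. Filling sectors from the top attains all these bounds, as in Proposition 3.1 of Franceschetti et al. (2017). The last term of (1) sums to $oeW/(6s)$ for every partition. Since $\sum_i|s+1-2i|=(s^2-\chi)/2$,

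$$C(s)=Asm-\chi\frac{oWm}{2s}+oL\left(2sm-\frac{s^2m(m-1)}N\right)+\frac{oeW}{6s}.$$

With $sm=N+r$, the expression in parentheses equals $N+s+r(s-r)/N$. The last term equals $oL\sigma^2/s$. This gives (2). □

We shall also use the following consequence of $m\le N/s+1$:

$$\frac{oWm}{2s}\le\frac{3oL\sigma^2}{Qs^2}+\frac{oW}2.\tag{3}$$

### C.2. Proof of Proposition 3.1

Every strip has a vehicle that reaches its top, so $C(s)\ge2oLs$. An optimal $s$ is thus at most $C(1)/(2oL)$, and the problem belongs to NP by Lemma 3.1.

Manders and Adleman (1978) prove that the following problem is NP-complete.

> QUADRATIC CONGRUENCES. Given natural numbers $a,b,c$ in binary, is there an integer $x$ with $0\le x\le c$ and $x^2\equiv a\pmod b$?

We may assume that $a<b$ and $c<b$. Every solution then has $x^2\ge a$, so the instance is trivial if $a$ is a square or $c^2<a$. Here and in Section C.4 we therefore assume that

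$$2\le a<b,\qquad a\text{ is not a square},\qquad \sqrt a<c<b.\tag{4}$$

Set $L=o=1$, $\varphi=0$ and

$$\sigma=100b^3,\quad N=\frac{\sigma^3-a\sigma}b,\quad Q=\sigma^2,\quad e=NQ,\quad W=\frac6N,\quad f=\frac1\sigma-\frac W2 .$$

These values agree with the definitions of $N$ and $\sigma$, and $A=1/\sigma$. Moreover, $N$ is an integer with $N\ge\sigma^3/(2b)$, so $f>0$.

Write $s=\sigma+x$ and $\Phi(s)=\sigma(C(s)-\widehat C)$. By (2),

$$\Phi(s)=r+\frac{\sigma x^2}s+\frac{\sigma r(s-r)}N-\chi\frac{\sigma Wm}{2s}.$$

By (3), the subtracted term is at most $4\sigma$ for every $s$, and at most $13/\sigma$ for $s\ge\sigma/2$. If $s<\sigma/2$, then $\Phi(s)\ge\sigma^2/2-4\sigma\ge3b^2$. If $s\ge\sigma/2$ and $|x|\ge2b$, then $\sigma x^2/s\ge3b^2$, so $\Phi(s)\ge3b^2-1$.

Now let $|x|<2b$. The identity

$$bN=s(\sigma^2-\sigma x+x^2-a)-x(x^2-a)\tag{5}$$

shows that $br=gs+x(x^2-a)$ for an integer $g\equiv a-x^2\pmod b$. Since $|x(x^2-a)|\le8b^3<s/2$ and $r\ge0$, we have $g\ge0$. If $g\ge1$, then $r\ge s/(2b)\ge3b^2$, and again $\Phi(s)\ge3b^2-1$. If $g=0$, then $x$ solves the congruence. In that case $x^2>a$, and $r\ge0$ forces $x>0$.

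Conversely, let $x$ be a solution with $0<x<2b$. Then (5) gives $r=x(x^2-a)/b\le8b^2$. Putting $\psi(x)=x(x^2-a)/b+x^2$, we obtain

$$|\Phi(s)-\psi(x)|\le\frac{x^3}s+\frac{\sigma rs}N+\frac{13}\sigma\le\frac{8b^3+32b^3+13}{\sigma}<\frac12 .$$

The function $\psi$ increases on $[\sqrt a,\infty)$, with $\psi(c)\le2b^2$ and $\psi(c+1)\ge\psi(c)+1$. Hence the congruence has a solution in $[0,c]$ if and only if $C^*\le\widehat C+(\psi(c)+\tfrac12)/\sigma$. This budget is rational and has polynomial size. □

### C.3. Proof of Lemma 3.2

Let $U$ be the least multiple of $\kappa$ with $U\ge Z$, and let $V$ be the largest multiple of $\kappa$ with $V\le\sqrt{U^2-Z^2}$. Then $V=O(\sqrt Z)$ and $0\le R<(V+\kappa)^2-V^2$. This gives a feasible pair with $H=O(\sqrt Z)=O(e^{1/4})$.

For every feasible pair, with $r=sm-N$,

$$H=Ar+oL\frac{(s-\sigma)^2}s+oL\frac{qr}{ps}.$$

Thus $H$ increases with $m$, and we may take $m=\lceil N/s\rceil$. Call $s$ *central* if $\sigma/16\le s\le16\sigma$. For central $s$, the quantities $r/s$, $r(s-r)/N$ and $m/s$ are bounded. By (2), there is a constant $c_0$ such that $|C(s)-\widehat C-H|\le c_0$ for all central $s$.

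If $s$ is not central, then $H\ge14oL\sigma$. Also, by (2), (3) and $Q\ge4$,

$$C(s)-\widehat C\ge oL\left(s+\frac{\sigma^2}{4s}-2\sigma\right)-\frac{oW}2\ge2oL\sigma-\frac{oW}2 .$$

Both bounds have order $e^{1/2}$, so they exceed $H^*+c_0$ for large $e$. The minimizers of $H$ are therefore central, which gives $C^*\le\widehat C+H^*+c_0$. It follows that the minimizers of $C$ are central as well, and both remaining claims follow. □

### C.4. Proof of Proposition 3.2

By Lemma 3.1, an algorithm of type (b) yields one of type (a). Decreasing $\varepsilon$ if necessary, we assume that $1/\varepsilon$ is an integer greater than 6.

Take an instance of QUADRATIC CONGRUENCES satisfying (4). Call an integer $k\ge0$ a *witness* if $a+bk$ is a square. Every witness is positive. The answer is yes if and only if there is a witness $k\le k_0$, where $k_0=\lfloor(c^2-a)/b\rfloor$ satisfies $0\le k_0<b$.

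We use integer constants $c_1\ge3$, $c_2\ge3c_1^{3/2}$ and $c_3$. They are chosen sufficiently large, in this order, and depend only on the setting and on $\varepsilon$.

*Step 1: construction.* Let $P\ge(c_3b)^{1/\varepsilon}$ be squarefree and coprime to $\kappa b$. Such a number is found in polynomial time by multiplying successive primes that do not divide $\kappa b$. Put

$$M=\kappa P,\qquad \tau=c_1b^2M^2,\qquad G_0=\kappa^2c_2b^5M^3\lceil\sqrt M\rceil .$$

Choose independently and uniformly a multiple $G$ of $\kappa^2$ in $(G_0,2G_0]$ and an integer $i\in\{0,\dots,P-1\}$. Define

$$U_0=\kappa\left(\left\lceil\frac{bG^2}{2\kappa M}\right\rceil+i\right),\qquad j=2U_0-\frac{bG^2}M\in[0,2M),$$

$$Z^2=U_0^2-aG^2+M^2,\qquad e=\frac{QZ^2}{2\kappa}.$$

Since $G\ge4M$, we have $U_0\ge bG^2/(2M)\ge2bG$, and so $M^2\le aG^2\le U_0^2/4$. Consequently,

$$U_0/2\le Z\le U_0,\qquad U_0-Z\le aG^2/U_0\le2M.\tag{6}$$

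As $\kappa$ is even and $\kappa^2$ divides $Z^2$, the number $e$ is a positive integer.

Writing $U=U_0+u$, we obtain

$$R=G^2\left(a+\frac{bu}M\right)-V^2+u^2+ju-M^2.\tag{7}$$

At $u_*=-aM/b\in(-M,0)$, we have $(U_0+u_*)^2-Z^2=u_*^2+ju_*-M^2<0$. Every feasible pair has $U\ge Z$, and hence $u>u_*$. For integers $u>u_*$, put

$$\theta_u=\sqrt{a+bu/M}.$$

The number $M\theta_u^2$ is a positive integer, and it does not depend on $G$ or $i$.

*Step 2: witnesses give feasible pairs.* For $k\ge0$, let

$$B(k)=\alpha\left(M^2(k^2-1)+jMk\right)+\beta(U_0+Mk-Z).$$

Then $B(k+1)-B(k)\ge\alpha M^2$. Suppose that $a+bk=x^2$. The numbers $U=U_0+Mk$ and $V=Gx$ are multiples of $\kappa$, and (7) gives $R=M^2(k^2-1)+jMk\ge0$. They define a feasible pair with $H=B(k)$. Thus

$$H^*\le B(k_0)\quad\text{for a yes-instance and every choice of }G,i.\tag{8}$$

In Steps 3 to 5 we consider a no-instance. Call a feasible pair *cheap* if $H<B(k_0+1)$. We show that with probability at least $3/4$ there is no cheap pair.

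*Step 3: location of cheap pairs.* By (6) and $k_0+1\le b$, we have $B(k_0+1)=O(b^2M^2)$. Choose $c_1$ so that $B(k_0+1)\le\min\{\alpha,\beta\}\,\tau$. Since $u\le U-Z$, every cheap pair satisfies

$$u_*<u\le\tau,\qquad 0\le R\le\tau.\tag{9}$$

Let $\nu=1+\lfloor|u|/M\rfloor$ and $\theta=\theta_u$. Then $|u|\le\nu M$ and $\nu\le2\tau/M$. If $\nu\ge2$, then $u$ is positive and $u\ge\nu M/2$. From (7), (9) and $\tau\ge3M^2$,

$$|V^2-G^2\theta^2-u^2|\le2\nu M^2+M^2+\tau\le2\nu\tau.\tag{10}$$

As $u^2\le\nu M\tau$ and $M\ge2$, it follows that $|V^2-G^2\theta^2|\le2\nu M\tau$. This quantity is at most $3\sqrt\nu\,\tau^{3/2}M^{1/2}$, and also at most $4\tau^2$. Using $\tau^{3/2}M^{1/2}=c_1^{3/2}b^3M^{7/2}$, $c_2\ge3c_1^{3/2}$ and $\theta^2\ge1/M$, we get

$$|V^2-G^2\theta^2|<\frac{\sqrt\nu\,G_0}\kappa,\qquad |V^2-G^2\theta^2|\le G_0^2\theta^2.\tag{11}$$

*Step 4: no cheap pair has rational $\theta$.* Suppose that $\theta$ is rational with denominator $d$ in lowest terms. Then $d^2$ divides $\kappa P$. Since $P$ is squarefree and coprime to $\kappa$, $d^2$ divides $\kappa$. Hence $G\theta$ is an integer multiple of $\kappa$, and $\theta\ge1/\kappa$. If $\nu\ge2$, we also have $\theta^2\ge u/M\ge\nu/2$. In all cases $\theta\ge\sqrt\nu/\kappa$.

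If $|V|\ne G\theta$, then $|V^2-G^2\theta^2|\ge G\theta$, which contradicts the first bound in (11). Thus $|V|=G\theta$, and $\kappa$ divides $V$. From $U=2ps-V=2qm+V$ and $\gcd(p,q)=1$, we see that $\kappa$ divides $U$.

We can therefore write $u=\kappa u'$, so that $\theta^2=a+bu'/P$. Now $d^2$ divides $P$, which forces $d=1$. Since $\gcd(b,P)=1$, $P$ divides $u'$. Hence $u=Mk$ for an integer $k$, and $k\ge0$ because $u>-M$. This $k$ is a witness, and $H=B(k)$ by (7). In a no-instance $k\ge k_0+1$, so the pair is not cheap.

*Step 5: cheap pairs with irrational $\theta$ are unlikely.* Fix an integer $u\in(u_*,\tau]$ for which $\theta=\theta_u$ is irrational. We count the triples $(G,i,V)$, with $V\ge0$ an integer, for which the expression (7) lies in $[0,\tau]$. Bounds (10) and (11) hold for all these triples.

Consider the lattice

$$\Lambda=\{(V+G\theta,\;V-G\theta):(G,V)\in\mathbb Z^2\},$$

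which has determinant $2\theta$. Every nonzero $(\xi,\eta)\in\Lambda$ satisfies $|\xi\eta|\ge1/M$, because $M(V^2-G^2\theta^2)$ is a nonzero integer.

We claim that an axis-parallel rectangle of area $S$ contains at most

$$S/\theta+\sqrt{SM}+2\tag{12}$$

points of $\Lambda$. Let $n\ge2$ be their number. If they are not collinear, Pick's theorem shows that their convex hull has area at least $(n-2)\theta$. If they are collinear, two consecutive points differ by a vector with $|\xi\eta|\le S/(n-1)^2$, so $n-1\le\sqrt{SM}$. This proves the claim.

For a counted triple, let $\xi=V+G\theta$ and $\eta=V-G\theta$, and put $\xi_0=G_0\theta$. The second bound in (11) gives $V^2\le5\xi_0^2$, so $\xi_0\le\xi\le5\xi_0$. By (10),

$$|\eta-u^2/\xi|\le2\nu\tau/\xi_0 .$$

Divide $[\xi_0,5\xi_0]$ into $\nu$ intervals of length $4\xi_0/\nu$. On each of them, $u^2/\xi$ varies by at most $4u^2/(\nu\xi_0)\le4\nu\tau/\xi_0$. The points $(\xi,\eta)$ therefore lie in $\nu$ rectangles of height $8\nu\tau/\xi_0$ and area $32\tau$. By (12), the number of possible $(G,V)$ is

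$$O\!\left(\nu\left(\tau/\theta+\sqrt{\tau M}\right)\right).$$

For fixed $(G,V)$, the expression (7) is an affine function of $i$ with slope $2\kappa u$. If $\nu\ge2$, it lies in $[0,\tau]$ for at most $\tau/(2\kappa u)+1\le2\tau/u\le4\tau/(\nu M)$ values of $i$. If $\nu=1$, the last bound still holds, because there are only $P\le\tau/M$ values of $i$. The number of triples is thus

$$O\!\left(\frac\tau M\left(\frac\tau{\theta_u}+\sqrt{\tau M}\right)\right).$$

There are at most $2\tau$ values of $u$, and the numbers $M\theta_u^2$ are distinct positive integers. Hence $\sum_u1/\theta_u\le2\sqrt{2\tau M}$. Summing over $u$, the number of choices $(G,i)$ that admit a cheap pair is

$$O(\tau^{5/2}M^{-1/2})=O(b^5M^{9/2}),$$

with an implied constant independent of $c_2$ and $c_3$. The total number of choices is $PG_0/\kappa^2\ge c_2b^5M^{9/2}/\kappa$. For $c_2$ large enough,

$$H^*\ge B(k_0)+\alpha M^2\quad\text{for a no-instance, with probability at least }3/4.\tag{13}$$

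*Step 6: the gap.* We have $U_0=O(b^{11}M^6)$ and $e=O(b^{22}M^{12})$. Therefore $e^{1/6-\varepsilon}=O(b^4M^{2-12\varepsilon})$, while $M^{12\varepsilon}\ge(c_3b)^{12}$. For $c_3$ large enough, $e$ exceeds $e_0$ and the threshold from which the algorithm works, and

$$e^{1/6-\varepsilon}+c_0+1\le\alpha M^2/4 .$$

Compute $\widehat C+B(k_0)+\alpha M^2/2$ to within 1, run the algorithm on $e$, and accept if its output is below the computed value. By Lemma 3.2, (8) and (13), every yes-instance is accepted, and every no-instance is rejected with probability at least $3/4$. The uniform choices can be made by a bounded number of rounds of rejection sampling, accepting if all rounds fail.

Thus NP ⊆ coRP. Taking complements gives coNP ⊆ RP ⊆ NP, and hence NP = RP = coRP = ZPP. For a randomized algorithm, we use the median of several runs and obtain NP ⊆ BPP. □

### C.5. Proof of Proposition 3.3

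The first claim of (i) follows from Lemma 3.2. For the second, take the pair constructed at the start of Section C.3. Its value $s$ satisfies $H(s,\lceil N/s\rceil)=O(e^{1/4})$. It is therefore central for large $e$, and $C(s)=\widehat C+O(e^{1/4})$.

For (ii) we use a second moment estimate.

**Lemma C.1.** *Fix $\lambda\ge1$, let the integer $n$ tend to infinity, and put $h=n^{2/3}$ and $t=\lambda n^{1/3}$. For real $z$, let $X(z)$ be the number of integer pairs $x\in(n,2n]$, $y\in(h,2h]$ with $z\le x^2-y^2\le z+t$. The set of $z\in I=[n^2,4n^2]$ with $X(z)=0$ has measure at most $(O(1/\lambda)+o(1))\,n^2$.*

*Proof.* Let $\mu(z)=ht/(2\sqrt z)$ and $\Gamma=\int_I\mu^2=\tfrac12h^2t^2\ln2$.

If $x\ge n+3n^{1/3}$ and $n$ is large, the interval $[x^2-y^2-t,\,x^2-y^2]$ lies in $I$, and $\mu\ge ht/(2x)$ on it. Hence

$$\int_IX\mu\ge(h-1)\sum_{n+3n^{1/3}\le x\le2n}\frac{ht^2}{2x}=(1-o(1))\Gamma .$$

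Next,

$$\int_{\mathbb R}X^2=\sum_{x,y,x',y'}\max\left\{0,\;t-|x^2-x'^2-y^2+y'^2|\right\}.$$

For large $n$ we have $t<2h$. Terms with $x=x'$ then vanish unless $y=y'$, and they contribute $O(nht)$ in total.

The remaining terms contribute twice the sum over $k=x-x'\ge1$. Put $D=y^2-y'^2$. A nonzero term requires $y>y'$, so that $2h<D\le3h^2$, and

$$\frac{D-t}{4n}<k<\frac{D+t}{2n}.\tag{14}$$

For fixed $y,y',k$, the numbers $k(2x'+k)-D$ are spaced $2k$ apart. The function $w\mapsto\max\{0,t-|w|\}$ is unimodal, with integral $t^2$ and maximum $t$. The sum over $x'$ is therefore at most $t^2/(2k)+t$. Since $k=O(n^{1/3})$, the summands $t$ contribute $O(h^2n^{1/3}t)=O(nht)$.

The sum of $1/k$ over the range (14) is $O(1)$. If $y-y'\ge n^{1/2}$, then $D/n\to\infty$, and this sum is at most $\ln2+o(1)$, uniformly. There are $(1+o(1))h^2/2$ pairs $y>y'$, of which $o(h^2)$ have $y-y'<n^{1/2}$. Consequently,

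$$\int_{\mathbb R}X^2\le(1+o(1))\Gamma+O(nht).$$

Since $ht=\lambda n$, the two estimates give $\int_I(X-\mu)^2\le(O(1/\lambda)+o(1))h^2t^2$. Wherever $X=0$, the integrand is at least $h^2t^2/(16n^2)$. The lemma follows. □

We now prove the upper bound in (ii). Associate with $e$ the number $z=Z^2/\kappa^2=\omega e$, where $\omega=2/(\kappa Q)<1$. Suppose that $[z,z+\omega)\subseteq I$ and that $X$ is not identically zero on this interval. Then $0\le x^2-y^2-z\le t+1$ for some $x,y$ as in Lemma C.1. The values $U=\kappa x$ and $V=\kappa y$ define a feasible pair with

$$R\le\kappa^2(t+1),\qquad U-Z=\frac{V^2+R}{U+Z}=O(n^{1/3}).$$

Hence $C^*-\widehat C=O(\lambda e^{1/6})$ by Lemma 3.2.

The intervals $[z,z+\omega)$ are disjoint for different $e$. By Lemma C.1, at most $(O(1/\lambda)+o(1))n^2$ values of $e$ with $z\in I$ escape this bound. Summing over $n=1,2,4,\dots$ and rescaling $\lambda$ by a constant proves the upper bound.

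For the lower bound, let $E$ be large and put $t=2E^{1/6}/\lambda$. If $e_0\le e\le E$ and $C^*-\widehat C<e^{1/6}/\lambda$, some feasible pair has $H\le t$. For this pair, $U=O(E^{1/2})$ and $V^2\le U^2-Z^2=O(E^{1/2}t)$. There are $O(E^{3/4}t^{1/2})$ such pairs. Each serves $O(t)$ values of $e$, because $0\le sm-e/Q\le t/A$. The number of such $e$ is therefore $O(E^{3/4}t^{3/2})=O(E/\lambda^{3/2})$. □

### C.6. Proof of Proposition 3.4

Call a feasible pair *relevant* if $H\le H^*+2c_0$. By Lemma 3.2, every optimal $s$ belongs to a relevant pair. Since $\overline H\ge H^*$ throughout, the algorithm reaches the value $U$ of every relevant pair.

For this $U$, the progression in Step 1 lists all feasible pairs, and their values $V=2ps-U$ are spaced $\kappa$ apart. If $V\ge0$ has $J$ successors, or $V<0$ has $J$ predecessors, moving by $J$ terms increases $V^2$ by at least $J^2\kappa^2$. This decreases $H$ by more than $2c_0$, so the pair is not relevant. Hence all relevant pairs are stored, and the output is optimal.

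In particular, a minimizer of $H$ is stored, after which $\overline H=H^*$. The algorithm thus examines $O(1+H^*)=O(1+|C^*-\widehat C|)$ values of $U$, with a constant number of operations for each. All comparisons are between rational numbers, because $Z^2$ is rational and the term $\beta Z$ cancels. The remaining claims follow from Proposition 3.3. □

## References

Arora, S., Barak, B., 2009. *Computational Complexity: A Modern Approach.* Cambridge University Press.

Chan, T.H., 2006. Finding almost squares. *Acta Arith.* 121, 221–232. arXiv:math/0502199.

Chan, T.H., 2014. Finding almost squares VI. arXiv:1412.8057.

Chan, T.H., 2025. Almost cubes and fourth powers in short intervals. arXiv:2503.21490.

Daganzo, C.F., 1987. Modeling distribution problems with time windows: Part I. *Transp. Sci.* 21, 171–179.

Franceschetti, A., Honhon, D., Laporte, G., Van Woensel, T., Fransoo, J.C., 2017. Strategic fleet planning for city logistics. *Transp. Res. Part B* 95, 19–40.

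Manders, K.L., Adleman, L., 1978. NP-complete decision problems for binary quadratics. *J. Comput. Syst. Sci.* 16, 168–184.

Martin, G., 1999. Farmer Ted goes natural. *Math. Mag.* 72, 259–276. arXiv:math/9807108.
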